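\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vp}{\varphi}
\newcommand{\tO}{\widetilde O}
\newtheorem{Lm}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}

\title{What the Line Search Gains: Sharp Complexity of the Adaptive Similar Triangles Method for Regularized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual adaptive similar triangles method (PDASTM, also called APDAGD) is a standard accelerated solver for entropy-regularized optimal transport. Its known guarantee, $\tO(\sqrt p/\e)$ iterations for an $\e$-optimal plan on $p$ points, gains nothing from its line search. We determine what the line search does gain. For marginals with entries $O(1/p)$ and for $\e\ge 1/p$, the worst-case number of iterations of the unmodified method is $\min\{\e^{-2},p^{1/3}\e^{-2/3}\}$, up to logarithmic factors. Hence the operation count $\tO(\min\{p^{9/4}/\e,p^2/\e^2\})$, announced in 2018 with a derivation later shown to be invalid, is true for these marginals, and the exponent $9/4$ is sharp. We then pass the marginal constraints to the same algorithm as normalized inequalities, which leaves the feasible set unchanged. The number of iterations drops to $\tO(1/\e)$ for all marginals. The upper bounds rest on the fact that the dual gradient is small on one side, so that momentum can concentrate mass only slowly.
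\end{abstract}

\section*{Introduction}
We study the regularized optimal transport problem
\[
(P)\qquad \min_{X\in Q}\Big\{f(X)=\sum_{i,j=1}^p c_{ij}X_{ij}+\gamma\sum_{i,j=1}^pX_{ij}\ln X_{ij}\;:\;AX=b\Big\}.
\]
Here $p\ge2$, $c_{ij}\ge0$, and $Q$ is the set of nonnegative $p\times p$ matrices of total mass one. The vector $AX\in\R^{2p}$ lists the row and column sums of $X$, and $b=(\mu,\nu)$ is a pair of positive probability vectors. We describe an instance by two numbers,
\begin{equation}\label{eq:D}
D\ \ge\ \frac{\|c\|_\infty}{\gamma}+\ln\frac1{\min_ib_i},\qquad \kappa=p\max_ib_i\in[1,p],
\end{equation}
and denote by $\delta$ the permitted marginal error $\|AX-b\|_1$.

Dvurechensky, Gasnikov, Omelchenko and Tiurin \cite{DGOT} introduced PDASTM as an alternative to Sinkhorn's algorithm for small $\gamma$. It is an accelerated gradient method for the dual problem. At every iteration it halves its estimate of the Lipschitz constant and then doubles it until a descent test holds. Their rate uses only that the estimate stays below twice the global constant. It gives $O(\sqrt{pD/\delta})$ iterations, the same as for a fixed step.

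Their experiments show more. The adaptive method is much faster than the fixed-step one. Its running time also grows about like $p^2$, which is the cost of a single iteration. This suggests a question: \emph{does the line search provably remove the factor $\sqrt p$?} We show that the answer depends on whether the constraints are given to the method as $AX=b$ or as $AX\le b$. The method of \cite{DGOT} accepts both, and on $Q$ they are equivalent.

\subsection*{Related Work}
\textbf{Sinkhorn's algorithm and accelerated dual methods.}
Sinkhorn's algorithm \cite{Sink,Cut} reaches marginal error $\delta$ in $O(D/\delta)$ iterations \cite{DGK}. With the rounding of \cite{AWR}, it finds an $\e$-optimal unregularized plan in $\tO(p^2/\e^2)$ operations. For PDASTM, under the name APDAGD, the bound $\tO(\min\{p^{9/4}/\e,p^2/\e^2\})$ was announced in \cite{DGK}. Lin, Ho and Jordan \cite{LHJ} showed that its derivation overlooks the growth of the dual solution with $p$. They replaced it by $\tO(p^{5/2}/\e)$, which is the best published bound for this method that we know, even for uniform marginals. Combinations of momentum with Sinkhorn steps attain $\tO(p^{5/2}/\e)$ \cite{GDTG} and $\tO(p^{7/3}/\e^{4/3})$ \cite{LHJ}; see \cite{CX} for a recent method of this type.

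\textbf{Other algorithms.}
The bound $\tO(p^2/\e)$ is attained through packing linear programs, Newton-type matrix scaling, or area convexity \cite{BJKS,Qua,JST}. Methods based on Laplacian solvers or dynamic graph algorithms depend polylogarithmically on the accuracy \cite{CMTV,CKL}. We do not improve these running times. Our subject is the complexity of PDASTM itself.

\textbf{Local smoothness.}
Scheinberg, Goldfarb and Bai \cite{SGB} express the rate of accelerated backtracking through an average of the accepted estimates. Our task is to bound these estimates in advance. It is well known that the current marginals control the dual Hessian \cite{ALOW,CMTV}. One-sided bounds on the gradient are used in \cite{AO,ALOW} to design special accelerated methods. The power $2/3$ of the distance to a solution, which appears in Theorem~\ref{Th:acc}, is familiar from ball-oracle acceleration \cite{ball} and generalized smoothness \cite{Van}, where it is obtained by different algorithms.

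\subsection*{Our approach and contributions}
The line search accepts every estimate that exceeds the largest current and target marginals by a constant factor. A gradient step of the corresponding length reduces the largest current marginal. The estimate can therefore stay large only if momentum or normalization keeps restoring that marginal, and we bound how often this can happen. The algorithm is never changed.
\begin{enumerate}
\item With equality constraints, PDASTM stops after $O(\kappa D/\delta)$ iterations (Theorem~\ref{Th:free}). For bounded $\kappa$ this is Sinkhorn's bound. The fixed-step method can need $\Omega(\sqrt{pD})$ iterations already for $\kappa=1$ and constant $\delta$.
\item It also stops after $\tO(\sqrt{\kappa D/\delta}+p^{1/3}D^{2/3}+\sqrt\kappa D)$ iterations (Theorem~\ref{Th:acc}).
\item The term $p^{1/3}D^{2/3}$ is necessary. Up to logarithms, there are instances with uniform marginals on which the error decays no faster than $D/k$ for that many iterations (Theorem~\ref{Th:low}).
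\item With normalized inequality constraints, PDASTM stops after $O(\sqrt{D/\delta}+D\ln(2/\delta))$ iterations for all marginals (Theorem~\ref{Th:ineq}). For the unregularized problem this gives $\tO(p^2/\e)$ operations, a factor $\sqrt p$ below the bound of \cite{LHJ} for this method.
\end{enumerate}

Section~\ref{S:prel} recalls the method. Section~\ref{S:ls} analyzes one iteration of the line search. Sections~\ref{S:eq} and~\ref{S:in} treat the two forms of the constraints, and Section~\ref{S:ot} applies the results to unregularized transport.

\section{Preliminaries}\label{S:prel}
\subsection{Notation}
Inequalities, products and quotients of vectors are taken coordinatewise, and $g_+$ is the positive part of $g$. For a positive vector $w$ we write $\|\lambda\|_w^2=\sum_iw_i\lambda_i^2$ and $w_{\min}=\min_iw_i$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The symbol $\tO$ also hides powers of $\ln p$ and of the logarithm of the inverse accuracy. Note that $D\ge\ln p$.

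\subsection{Dual Problem}
We consider two ways of passing $(P)$ to \cite[Algorithm 2]{DGOT}. Each comes with a weight vector $w$ and a dual feasible set $\Lambda$:
\[
\begin{array}{llll}
\text{(E)}&AX-b=0,&w=\mathbf 1,&\Lambda=\R^{2p};\\[2pt]
\text{(I)}&(AX-b)/\sqrt b\le0,\qquad&w=b,\qquad&\Lambda=\{\lambda:\lambda\le0\}.
\end{array}
\]
In both forms the inner problem is solved over $Q$, where $f$ is strongly convex, as \cite{DGOT} requires. Write the Lagrange multiplier as $-\gamma\sqrt w\,\lambda$ and divide the objective by $\gamma$. This turns the Euclidean norm into $\|\cdot\|_w$, multiplies all Lipschitz estimates by $\gamma$, and leaves the primal iterates unchanged. \emph{Until Section~\ref{S:ot} we therefore take $\gamma=1$.}

For $\lambda=(u,v)\in\R^p\times\R^p$ put
\[
Z(\lambda)=\sum_{i,j}e^{u_i+v_j-c_{ij}},\qquad X_{ij}(\lambda)=\frac{e^{u_i+v_j-c_{ij}}}{Z(\lambda)},\qquad r(\lambda)=AX(\lambda).
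\]
The dual objective and its gradient are
\[
\vp(\lambda)=\max_{X\in Q}\{\la\lambda,AX-b\ra-f(X)\}=\ln Z(\lambda)-\la b,\lambda\ra,\qquad\nabla\vp(\lambda)=r(\lambda)-b.
\]
A positive matrix can be scaled to any positive marginals \cite{Sink}, so $r(\lambda^*)=b$ for some $\lambda^*$. The optimal value of $(P)$ is $f^*=-\vp(\lambda^*)$. The equation $r(\lambda^*)=b$ and \eqref{eq:D} show that any two coordinates of $u^*$ differ by at most $D$, and likewise for $v^*$. Adding a constant to $u$ or to $v$ does not change $\vp$. We may thus assume
\[
\lambda^*\in[-D,0]^{2p},\qquad\|\lambda^*\|_w\le R:=\begin{cases}\sqrt{2p}\,D&\text{in (E)},\\ \sqrt2\,D&\text{in (I)}.\end{cases}
\]
The central quantities of the analysis are
\[
\rho(\lambda)=\max_i\frac{r_i(\lambda)}{w_i},\qquad\beta=\max_i\frac{b_i}{w_i}=\begin{cases}\kappa/p&\text{in (E)},\\1&\text{in (I)}.\end{cases}
\]

\subsection{The Algorithm and Main Assumptions}
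We assume that $0<\delta\le1$ and that the initial guess satisfies $0<L_0\le8/w_{\min}$. The standard bound on the global Lipschitz constant is $2/w_{\min}$.

\medskip\noindent\textbf{PDASTM} \cite{DGOT}. Set $C_0=0$, $\eta_0=\zeta_0=0$ and $M_0=2L_0$. At iteration $k\ge1$, try $M_k=M_{k-1}/2,\ M_{k-1},\ 2M_{k-1},\dots$ in turn. For each trial define $\alpha_k>0$, $C_k$ and $\tau_k$ by
\[
C_k=C_{k-1}+\alpha_k=M_k\alpha_k^2,\qquad\tau_k=\alpha_k/C_k,
\]
and compute
\begin{align*}
\lambda_k&=(1-\tau_k)\eta_{k-1}+\tau_k\zeta_{k-1},& g_k&=\nabla\vp(\lambda_k),\\
\zeta_k&=\Pi_\Lambda(\zeta_{k-1}-\alpha_kg_k/w),&\eta_k&=(1-\tau_k)\eta_{k-1}+\tau_k\zeta_k.
\end{align*}
Here $\Pi_\Lambda$ is the identity in (E) and the coordinatewise minimum with zero in (I). Accept the first trial for which
\begin{equation}\label{eq:test}
\vp(\eta_k)\le\vp(\lambda_k)+\la g_k,\eta_k-\lambda_k\ra+\tfrac{M_k}2\|\eta_k-\lambda_k\|_w^2.
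\end{equation}
The primal iterate is $\hat X_k=C_k^{-1}\sum_{j\le k}\alpha_jX(\lambda_j)$. Stop when $|f(\hat X_k)+\vp(\eta_k)|\le\delta D$ and the Euclidean norm of the constraint violation is at most $\delta D/(2R)$.

\medskip
The violation is $A\hat X_k-b$ in (E) and $(A\hat X_k-b)_+/\sqrt b$ in (I). The coordinates of $A\hat X_k-b$ sum to zero, so by the Cauchy--Schwarz inequality the stopping rule implies $\|A\hat X_k-b\|_1\le\delta$ in both forms. We write $N(\delta)$ for the stopping time, and in the analysis we let the iterations continue past it. Unless stated otherwise, indexed quantities refer to accepted trials. We often use
\begin{equation}\label{eq:id}
\tau_k\alpha_k=\frac1{M_k},\qquad\tau_k^2M_kC_k=1,\qquad\frac1{2\sqrt{M_k}}\le\sqrt{C_k}-\sqrt{C_{k-1}}\le\frac1{\sqrt{M_k}}.
\end{equation}

\subsection{Basic Estimates}
The first lemma is the analysis of \cite{DGOT}, with one usually discarded term retained:
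\[
V_k=\vp(\eta_{k-1})-\vp(\lambda_k)-\la g_k,\eta_{k-1}-\lambda_k\ra=\mathrm{KL}\big(X(\lambda_k)\,\|\,X(\eta_{k-1})\big).
\]

\begin{Lm}\label{Lm:basic}
For every $k\ge1$,
\begin{equation}\label{eq:energy}
C_k\big(\vp(\eta_k)-\vp(\lambda^*)\big)+\tfrac12\|\zeta_k-\lambda^*\|_w^2+\sum_{j\le k}C_{j-1}V_j\le\tfrac12\|\lambda^*\|_w^2 .
\end{equation}
Moreover, $\|\zeta_k\|_w\le2R$, $\|\eta_k\|_w\le2R$, and
\begin{equation}\label{eq:cert}
A\hat X_k-b\le-\frac{w\zeta_k}{C_k},\qquad-\frac{2R^2}{C_k}\le f(\hat X_k)-f^*\le f(\hat X_k)+\vp(\eta_k)\le0 .
\end{equation}
In (E) the first relation is an equality. The stopping rule holds whenever $C_k\ge T_*:=4R^2/(\delta D)$.
\end{Lm}
\begin{proof}
Let $l_k(\lambda)=\vp(\lambda_k)+\la g_k,\lambda-\lambda_k\ra$. Multiplying \eqref{eq:test} by $C_k$ gives
\[
C_k\vp(\eta_k)\le C_{k-1}\big(\vp(\eta_{k-1})-V_k\big)+\alpha_kl_k(\zeta_k)+\tfrac12\|\zeta_k-\zeta_{k-1}\|_w^2 .
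\]
For $\lambda\in\Lambda$, the last two terms sum to at most $\alpha_kl_k(\lambda)+\frac12\|\zeta_{k-1}-\lambda\|_w^2-\frac12\|\zeta_k-\lambda\|_w^2$, by the definition of $\zeta_k$. Sum over the iterations. The choice $\lambda=\lambda^*$ gives \eqref{eq:energy}. This bounds $\zeta_k$, and also $\eta_k$, which is an average of the $\zeta_j$. The choice $\lambda=0$ gives $\vp(\eta_k)\le-f(\hat X_k)$, because $l_j(0)=-f(X(\lambda_j))$ and $f$ is convex.

Summing $\zeta_j-\zeta_{j-1}\le-\alpha_jg_j/w$ gives the first relation in \eqref{eq:cert}. As $\lambda^*\le0$, it implies $f(\hat X_k)+\vp(\lambda^*)\ge\la\lambda^*,A\hat X_k-b\ra\ge-2R^2/C_k$. It also bounds the norm of the violation by $2R/C_k$, which proves the last claim.
\end{proof}

\begin{Lm}\label{Lm:geom}
\begin{enumerate}
\item[(a)] $\eta_k=\sum_{j\le k}(1-C_{j-1}/C_k)(\zeta_j-\zeta_{j-1})$, and $\lambda_k$ is the same sum taken over $j<k$.
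\item[(b)] Every coordinate of $\lambda_k-\eta_{k-1}$ is at most $\alpha_k\beta/2$.
\item[(c)] If $M_k\ge M_{k-1}$, then the trial $M_k/2$ was rejected. Its gradient was taken at the point $\lambda_k+\theta(\lambda_k-\eta_{k-1})$, where $0\le\theta\le(1-\tau_k)/2$ and $(1+\theta)\tau_k\le1$.
\item[(d)] If $M_{k+1}\le M_k$, then $\lambda_{k+1}=\eta_k+\theta^+(\eta_k-\eta_{k-1})$ with $\theta^+\ge(1-\tau_k)/2$.
\end{enumerate}
\end{Lm}
\begin{proof}
(a) Use $C_k\eta_k=\sum_{j\le k}\alpha_j\zeta_j$ and $\eta_k-\lambda_k=\tau_k(\zeta_k-\zeta_{k-1})$.

(b) The difference is zero for $k=1$. For $k\ge2$, part (a) gives
\[
\lambda_k-\eta_{k-1}=\frac{\tau_k}{C_{k-1}}\sum_{j<k}C_{j-1}(\zeta_j-\zeta_{j-1}).
\]
Since $r\ge0$, each coordinate of $\zeta_j-\zeta_{j-1}$ is at most $\alpha_j\beta$. Also $\sum_{j<k}C_{j-1}\alpha_j\le C_{k-1}^2/2$ and $\tau_kC_{k-1}\le\alpha_k$.

(c) For $k=1$ take $\theta=0$. For $k\ge2$, every trial satisfies $\tau^2MC_{k-1}=1-\tau$. The rejected one thus has $\tau=(1+\theta)\tau_k\le1$ with $\theta\ge0$ and $(1+\theta)^2(1-\tau_k)=2(1-\tau_k)-2\theta\tau_k$. Now use $(1+\theta)^2\ge1+2\theta$.

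(d) Here $\theta^+=\tau_{k+1}(1-\tau_k)/\tau_k$. The relation $1-\tau_{k+1}=\tau_{k+1}^2M_{k+1}C_k\le\tau_{k+1}^2/\tau_k^2$ excludes $\tau_{k+1}<\tau_k/2$.
\end{proof}

\section{Line Search on the Entropic Dual}\label{S:ls}
This section applies to both forms of the constraints.

\begin{Lm}\label{Lm:step}
\begin{enumerate}
\item[(a)] A trial $M$ whose gradient is taken at $\lambda$ is accepted if $M\ge4\max\{\rho(\lambda),\beta\}$. In particular, $M_k\le8/w_{\min}$ for all $k\ge1$.
\item[(b)] The number $\pi_k'=2\beta/M_k+\ln\big(Z(\lambda_k)/Z(\eta_k)\big)$ is nonnegative, and
\[
\frac1{\rho(\eta_k)}\ge e^{-\pi'_k}\Big(\frac1{\rho(\lambda_k)}+\frac1{M_k}\Big).
\]
\end{enumerate}
\end{Lm}
\begin{proof}
The step $h=\eta-\lambda$ of any trial satisfies $h\le(b-r)/(Mw)$ and $|h|\le|b-r|/(Mw)$, where $r=r(\lambda)$.

(a) Draw $(i,j)$ from $X(\lambda)$ and let $S=h_i+h_{p+j}$. Then $|S|\le1/2$, so
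\[
\vp(\lambda+h)-\vp(\lambda)-\la\nabla\vp(\lambda),h\ra=\ln\mathbb Ee^S-\mathbb ES\le\mathbb E(e^S-1-S)\le\mathbb ES^2 .
\]
Finally, $\mathbb ES^2\le2\sum_ir_ih_i^2\le2\rho(\lambda)\|h\|_w^2\le\frac M2\|h\|_w^2$. The bound on $M_k$ follows by induction from $\rho,\beta\le1/w_{\min}$.

(b) From $\lambda_k$ to $\eta_k$, every exponent $u_i+v_j$ grows by at most $2\beta/M_k$, so $\pi'_k\ge0$. In a row or column with $x=r_i(\lambda_k)/w_i$, every exponent grows by at most $(2\beta-x)/M_k$. Therefore
\[
r_i(\eta_k)/w_i\le e^{\pi'_k}xe^{-x/M_k}\le e^{\pi'_k}\frac{x}{1+x/M_k},
\]
and the last expression increases with $x$.
\end{proof}

We combine the two parts in a potential. Put
\[
P_k=\min\Big\{\frac1{\rho(\eta_k)},\frac{16}{M_k},\frac1\beta\Big\},\qquad
\Delta_k=\ln\frac{P_k}{P_{k-1}}+\frac32\ln\frac{Z(\eta_{k-1})}{Z(\eta_k)}.
\]
Note that $P_0\ge w_{\min}$ and that sums of the $\Delta_k$ telescope.

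\begin{Lm}\label{Lm:key}
Let $\sigma\ge0$. Suppose that, for every $s\in[1,1/\tau_k]$, the values of $Z$ and of $\rho Z$ at $y_s=\eta_{k-1}+s(\lambda_k-\eta_{k-1})$ are at most $e^{s\sigma}$ times their values at $\eta_{k-1}$. Then
\begin{equation}\label{eq:key}
\frac19\le\Delta_k+\frac32\sigma+\frac{5\beta}{M_k}.
\end{equation}
In particular, every iteration satisfies
\begin{equation}\label{eq:key2}
\frac19\le\Delta_k+\frac{13}2\alpha_k\beta .
\end{equation}
\end{Lm}
\begin{proof}
Let $\pi=\sigma+\ln\big(Z(\eta_{k-1})/Z(\lambda_k)\big)$, which is nonnegative by the case $s=1$. Convexity of $\ln Z$ gives
\[
\ln Z(y_s)-\ln Z(\eta_{k-1})\ge s\big(\ln Z(\lambda_k)-\ln Z(\eta_{k-1})\big)\qquad(s\ge1).
\]
Hence $\rho(y_s)\le e^{s\pi}\rho(\eta_{k-1})$ for $s\in[1,1/\tau_k]$. We claim that
\begin{equation}\label{eq:M}
\frac1{M_k}\ge\frac18e^{-3\pi/2}P_{k-1}.
\end{equation}
If $M_k=M_{k-1}/2$, this follows from $P_{k-1}\le16/M_{k-1}$. Otherwise, by Lemma~\ref{Lm:geom}(c), the trial $M_k/2$ was rejected at a point $y_s$ with $1\le s\le\min\{3/2,1/\tau_k\}$. Lemma~\ref{Lm:step}(a) then gives $M_k<8\max\{\rho(y_s),\beta\}\le8e^{3\pi/2}/P_{k-1}$.

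By \eqref{eq:M} and Lemma~\ref{Lm:step}(b), both $16/M_k$ and $1/\rho(\eta_k)$ are at least $\frac98e^{-3(\pi+\pi'_k)/2}P_{k-1}$. If $P_k<1/\beta$, the same bound holds for $P_k$, and $\ln\frac98\ge\frac19$. If $P_k=1/\beta$, then $P_k\ge P_{k-1}$ and $2\beta/M_k\ge\frac18$. In either case
\[
\frac19\le\ln\frac{P_k}{P_{k-1}}+\frac32(\pi+\pi'_k)+\frac{2\beta}{M_k},
\]
which is \eqref{eq:key}. By Lemma~\ref{Lm:geom}(b), the hypothesis always holds with $\sigma=\alpha_k\beta$. Since $1/M_k\le\alpha_k$, this gives \eqref{eq:key2}.
\end{proof}

\section{Complexity Analysis for Equality Constraints}\label{S:eq}
Throughout this section the method runs in form (E). Thus $\eta_k=\lambda_k-g_k/M_k$, $\beta=\kappa/p$ and $T_*=8pD/\delta$. Both blocks of every gradient sum to zero, and so do both blocks of every iterate.

\subsection{A Dimension-Free Bound}
\begin{Th}\label{Th:free}
For every $k$ we have $k\le14D+60\beta C_k$. Consequently, $N(\delta)=O(\kappa D/\delta)$.
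\end{Th}
\begin{proof}
Jensen's inequality and the zero block sums give $Z(\eta_k)\ge p^2e^{-\|c\|_\infty}$, while $Z(0)\le p^2$. Also $P_k/P_0\le p$. Hence $\sum_{j\le k}\Delta_j\le\ln p+\frac32\|c\|_\infty\le\frac32D$. Summing \eqref{eq:key2} proves the first claim. For the second, apply it to the last $k$ with $C_k<T_*$.
\end{proof}

\subsection{An Accelerated Bound}
We now charge large values of $M_k$ to the terms $V_k$ in \eqref{eq:energy}. The difficulty is that a rejected trial point does not lie on the trajectory. We will show that the trajectory passes close to it one iteration later.

Let $B=128$, $\omega=B^{-2}$ and $d_k=\|(g_k)_+\|_2^2/M_k$. Call $j$ a \emph{peak} if $M_i\le M_j$ for all $i\ge1$ with $|i-j|\le B$. For $m>0$, call iteration $k$ \emph{$m$-quiet} if
\[
V_k\le\omega^2m\qquad\text{and}\qquad d_k+4\beta/M_k\le\omega .
\]

\begin{Lm}\label{Lm:peak}
If $j>B$ is a peak and $M_j\ge m$, then one of the iterations $j-B,\dots,j+1$ is not $m$-quiet.
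\end{Lm}
\begin{proof}
We begin with two general estimates. With $F(t)=\ln Z(\eta+th)$, the divergence
\[
\mathrm{KL}\big(X(\eta+th)\,\|\,X(\eta)\big)=tF'(t)-F(t)+F(0)
\]
is nondecreasing for $t\ge0$. Also $\mathrm{KL}(X\|Y)\ge\sum_{i,j}(\sqrt{X_{ij}}-\sqrt{Y_{ij}})^2$. The triangle inequality in each row and column therefore gives
\begin{equation}\label{eq:hell}
\sqrt{\rho(y)}\le\sqrt{\rho(\eta_{k-1})}+\sqrt{V_k}\qquad\text{for all }y\in[\eta_{k-1},\lambda_k].
\end{equation}
Next, convexity of $\ln Z$ gives $\ln(Z(\lambda_k)/Z(\eta_k))\le\la r(\lambda_k),g_k\ra/M_k$. The inner product is at most $\la b+g_k,(g_k)_+\ra\le2\beta+\|(g_k)_+\|_2^2$. Thus $\pi'_k\le d_k+4\beta/M_k$.

Suppose that all the listed iterations are $m$-quiet. Put $M=M_j$, $x_i=\rho(\eta_i)/M$ and $\psi(x)=x/(1+x)$. For $j-B\le i\le j$, Lemma~\ref{Lm:step}(b), \eqref{eq:hell} and $M_i\le M$ give
\[
x_i\le e^\omega\psi\big((\sqrt{x_{i-1}}+\omega)^2\big)\le\psi(x_{i-1})+3\omega .
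\]
The second inequality holds because $\psi\le1$ and $s\mapsto\psi(s^2)$ is $1$-Lipschitz. The function $\psi$ is increasing and $1$-Lipschitz, and its $B$-fold iterate is at most $1/B$. Hence $x_{j-1},x_j\le1/B+3B\omega=4/B$. By \eqref{eq:hell},
\[
\rho\le9M/B\qquad\text{on }[\eta_{j-1},\lambda_j]\text{ and on }[\eta_j,\lambda_{j+1}].
\]
Since $\beta\le\omega M/4$, we also have $\|g_j\|_\infty\le9M/B$.

As $j$ is a peak, parts (c) and (d) of Lemma~\ref{Lm:geom} both apply. The trial $M/2$ was rejected at $y'=(1+\theta)\lambda_j-\theta\eta_{j-1}$, and the point $y''=(1+\theta)\eta_j-\theta\eta_{j-1}$ lies on $[\eta_j,\lambda_{j+1}]$. These points differ by $(1+\theta)g_j/M$, with $\theta\le1/2$. A displacement $h$ multiplies each entry of $X(\cdot)$ by at most $e^{4\|h\|_\infty}$. Therefore
\[
\rho(y')\le e^{54/B}\,\frac{9M}{B}<\frac M8 .
\]
Also $\beta<M/8$. By Lemma~\ref{Lm:step}(a), the trial $M/2$ was accepted, a contradiction.
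\end{proof}

\begin{Lm}\label{Lm:epoch}
For $T>0$, let $J=\{k:T\le C_{k-1},\ C_k\le2T\}$. Then
\[
|J|=O\Big(\big(R^{2/3}+R^2/T+\sqrt\kappa D+\sqrt{\beta T}\big)\ln p\Big).
\]
\end{Lm}
\begin{proof}
We first bound $\sum_{k\in J}d_k$. For $a\ge0$, the function $\chi(s)=s|s|$ satisfies
\[
\chi(s-a)\le\chi(s)-a^2/2,\qquad\chi(s+a)\le\chi(s)+a(|s|+|s+a|).
\]
Let $H_k=\sum_i\chi((\zeta_k)_i)$, so that $|H_k|\le4R^2$. Since $\zeta_k=\zeta_{k-1}-\alpha_kg_k$ and $-g_k\le b$,
\[
H_k-H_{k-1}\le-\tfrac12C_kd_k+4\alpha_k\|b\|_2R .
\]
Sum over the interval $J$ and use $\|b\|_2R\le\sqrt{2\beta}R=2\sqrt\kappa D$. This gives the first of the three bounds
\begin{equation}\label{eq:three}
\sum_{k\in J}d_k\le\frac{16R^2}T+16\sqrt\kappa D,\qquad\sum_{k\in J}V_k\le\frac{R^2}{2T},\qquad\sum_{k\in J}\frac1{\sqrt{M_k}}\le\sqrt T .
\end{equation}
The other two follow from \eqref{eq:energy} and \eqref{eq:id}.

We may assume $|J|\ge\max\{R^{2/3},2\sqrt{\beta T}\}$. Put $m=|J|^2/(4T)$, so that $m\ge\beta\ge1/p$. By the third bound, at least $|J|/2$ indices $k\in J$ have $M_k\ge m$.

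An iteration that is not $m$-quiet has $V_k>\omega^2m$, or $d_k>\omega/2$, or $M_k<8\beta/\omega$. By \eqref{eq:three} and $R^2/|J|^2\le R^{2/3}$, the number of such iterations in $J$ is
\[
n_0=O\big(R^{2/3}+R^2/T+\sqrt\kappa D+\sqrt{\beta T}\big).
\]

Start from any $k\in J$ with $M_k\ge m$. While the current index is not a peak, move by at most $B$ to an index with a larger estimate. Each move at least doubles the estimate, and no estimate exceeds $8$. So we reach a peak within $\log_2(8p)$ moves. By Lemma~\ref{Lm:peak}, within distance $W=B(1+\log_2(8p))$ of $k$ there is either an integer outside $J$ or an iteration of $J$ that is not $m$-quiet. Hence $|J|/2\le(2W+1)(n_0+1)$.
\end{proof}

\begin{Th}\label{Th:acc}
In form (E),
\[
N(\delta)=O\left(\Big[\sqrt{\frac{\kappa D}\delta}+\big(p^{1/3}D^{2/3}+\sqrt\kappa D\big)\ln\frac{2\kappa}\delta\Big]\ln p\right).
\]
\end{Th}
\begin{proof}
By Theorem~\ref{Th:free}, $C_k$ reaches $T_0=pD/\sqrt\kappa$ within $O(\sqrt\kappa D)$ iterations. Apply Lemma~\ref{Lm:epoch} to the values $T=2^iT_0<T_*$, $i\ge0$. There are $O(\ln(2\kappa/\delta))$ of them. For each, $R^2/T\le2\sqrt\kappa D$, and at most one iteration with $C_{k-1}\in[T,2T)$ lies outside $J$. The terms $\sqrt{\beta T}$ sum to $O(\sqrt{\beta T_*})=O(\sqrt{\kappa D/\delta})$.
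\end{proof}

\subsection{A Lower Bound}
The test \eqref{eq:test} averages over all coordinates, so it can accept a step that is far too long for a few of them. We use one such step to send $n$ rows to evenly spaced depths. The method can then meet only one new row of this ``ladder'' per iteration. This is the mechanism of the classical lower bound for a maximum of coordinates \cite{NY}. Here the algorithm builds the ladder itself.

\begin{Th}\label{Th:low}
There are absolute constants $D_0,\delta_0>0$ with the following property. Let $p$ be even, $D_0\ln p\le D\le p\ln p$ and $L_0\ge300/(pD)$. Then there is a cost matrix with entries in $[0,D/2]$ such that, for uniform marginals, PDASTM in form (E) satisfies
\[
\|A\hat X_k-b\|_1\ge\delta_0\min\Big\{1,\frac D{k\ln p}\Big\}\qquad\text{for all }1\le k\le\delta_0\Big(\frac{pD^2}{\ln^2p}\Big)^{1/3}.
\]
\end{Th}
\begin{proof}
We take $D_0$ sufficiently large. Then $p\ge D_0$ is large as well, and \eqref{eq:D} holds. The cost will depend only on the row: $c_{ij}=c_i$. At points with $v=0$ the column sums are then uniform, so $v$ stays zero. Put $t_{jk}=\alpha_j(1-C_{j-1}/C_k)\in[0,\alpha_j]$. By Lemma~\ref{Lm:geom}(a), the row masses satisfy
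\begin{equation}\label{eq:rows}
r_i(\lambda_k)\propto e^{-c_i-U_{ik}},\qquad U_{ik}=\sum_{j<k}t_{jk}r_i(\lambda_j).
\end{equation}
The same formula holds for a trial, with its own value of $C_k$. Note also that $C_k/2\le\sum_{j\le k}t_{jk}\le C_k$.

\emph{Step 1: the instance.} Consider the schedule $M_k=2^{1-k}L_0$, in which every first trial is accepted. It satisfies $\tau_1=1$ and $\tau_k^2/(1-\tau_k)=2\tau_{k-1}^2$. Hence $\frac12\le\tau_k\le\frac34$ and $2\le C_k/C_{k-1}\le4$ for $k\ge2$. Let $k_0$ be its first index with $C_{k_0}\ge pD/64$, and put $\alpha=\alpha_{k_0}$. Since $C_2\le4/L_0<pD/64$,
\[
k_0\ge3,\qquad pD/128\le\alpha\le C_{k_0}\le pD/16 .
\]
For $k\le k_0$, define from this schedule
\[
s_k=\frac2p\sum_{j<k}t_{jk},\qquad s_k^+=\frac2p\sum_{j\le k}t_{jk}=s_k+\frac2{pM_k}.
\]
The numbers $s_k^+$ increase with $k$ and are at most $D/8$. Keeping only the term $j=k_0-1$ of the difference, we get
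\begin{equation}\label{eq:gap}
s_{k_0}-s^+_{k_0-1}\ge\frac2p\tau_{k_0}\tau_{k_0-1}C_{k_0-2}\ge\frac D{2048}\ge11\ln p .
\end{equation}
Set
\[
\ell=50\ln p,\qquad n=\big\lfloor10^{-3}(pD^2/\ell^2)^{1/3}\big\rfloor,\qquad a_i=2+\frac{p\ell i}{2\alpha}\quad(1\le i\le n).
\]
Then $n$ is large, $n\le10^{-4}p$, and $a_i\le2+64\ell n/D\le p$. The \emph{ladder} rows $i=1,\dots,n$ have cost $c_i=s_{k_0}-\ln a_i\in[0,D/2]$. Another $p/2$ rows, the \emph{front} rows, have cost $0$. The remaining \emph{back} rows have cost $D/2$.

\emph{Step 2: the method follows the schedule up to $k_0$.} Assume this for the iterations before some $k\le k_0$, and consider the first trial of iteration $k$. Write $r_i=r_i(\lambda_k)$ and $y=1/(pM_k)$. By symmetry the front rows always have a common mass, which is at most $2/p$. Denote its present value by $r_F$. Then \eqref{eq:rows} gives
\begin{equation}\label{eq:front}
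r_i\le\frac2pe^{s_k-c_i}\qquad\text{for every row }i.
\end{equation}
Call the back rows \emph{low}, and call the ladder rows low as well if $k<k_0$. By \eqref{eq:gap} and $s_k^+\le D/8$, every low row has $c_i\ge s_k^++10\ln p$. So the low rows have total mass
\begin{equation}\label{eq:lowmass}
\xi\le e^{-2y}p^{-10}.
\end{equation}

Suppose $k=k_0$. By \eqref{eq:lowmass} for the earlier iterations, $U_{ik}\in[(1-p^{-10})s_k,s_k]$ for front rows and $U_{ik}\le p^{-10}C_k$ for ladder rows. Since $s_k+C_k\le p^3$,
\begin{equation}\label{eq:ladder}
(1-p^{-7})a_i\le r_i/r_F\le a_i\qquad(1\le i\le n).
\end{equation}
In particular, ladder rows have $r_i\ge r_F$, and
\[
\sum_{i\le n}r_i^2\le\frac{4n}{p^2}\Big(8+\frac{2\cdot64^2\ell^2n^2}{D^2}\Big)\le\frac{0.004}p,\qquad\sum_{i\le n}r_i\le\sqrt{\frac{0.004\,n}p}\le0.001 .
\]

For every $k\le k_0$ we conclude that $pr_F\ge1.98$, that all rows other than the low ones have $r_i\ge r_F$, and that $\|g_k\|_2^2=\sum_{i\le p}r_i^2-1/p\le1.01/p$. Using $e^{2y}-1\le2ye^{2y}$ and \eqref{eq:lowmass}, we obtain
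\[
\vp(\eta_k)-\vp(\lambda_k)=\ln\sum_{i\le p}r_ie^{y(1-pr_i)}\le-0.98y+\xi(e^{2y}-1)\le-0.9y\le-\frac{\|g_k\|_2^2}{2M_k}.
\]
This is \eqref{eq:test}, so the trial is accepted.

Put $z_i=\alpha r_i(\lambda_{k_0})$ for $i\le n$. We have $\alpha r_Fa_i=\frac{pr_F}2(4\alpha/p+\ell i)$, so \eqref{eq:ladder} gives
\begin{equation}\label{eq:z}
z_i\le D/4+\ell i,\qquad z_i-z_{i-1}\ge0.99\ell-1\ge\ell/2\quad(i\ge2).
\end{equation}

\emph{Step 3: at most one new ladder row per iteration.} We prove by induction on $q=0,\dots,n-1$ that, for $k=k_0+q$,
\begin{gather}
r_i(\lambda_j)\le p^{-10}\qquad\text{whenever }q<i\le n,\ j\le k,\ j\ne k_0,\label{eq:unseen}\\
C_k\le p\big(6D+3\ell(q+1)\big).\label{eq:slow}
\end{gather}
The right side of \eqref{eq:slow} is less than $p^{10}$. The case $q=0$ follows from Step 2.

Let $q\ge1$ and $q<i\le n$. By induction, iterations other than $k_0$ contribute at most $p^{-10}C_{k-1}\le1$ to $U_{i-1,k}$. Moreover, $t_{k_0k}\ge\alpha\tau_{k_0}\ge\alpha/2$. From \eqref{eq:rows} and \eqref{eq:z},
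\[
r_i(\lambda_k)\le\frac{r_i(\lambda_k)}{r_{i-1}(\lambda_k)}\le\frac{a_i}{a_{i-1}}e^{1-(z_i-z_{i-1})/2}\le2e^{1-\ell/4}\le p^{-10}.
\]
This proves \eqref{eq:unseen}. For the row $i=q+1$ it gives
\[
(\eta_k)_i=\sum_{j\le k}t_{jk}\Big(\frac1p-r_i(\lambda_j)\Big)\ge\frac{C_k}{2p}-p^{-10}C_k-z_i\ge\frac{C_k}{3p}-\frac D4-\ell(q+1).
\]
Now $\vp(\eta_k)=\ln Z(\eta_k)\ge(\eta_k)_i-D/2+\ln p$, and $\vp(\lambda^*)\le\vp(0)\le2\ln p$. Together with \eqref{eq:energy} and $\ln p\le D/4$, this yields
\[
\frac{C_k}{3p}-D-\ell(q+1)\le\vp(\eta_k)-\vp(\lambda^*)\le\frac{pD^2}{C_k}.
\]
Either $C_k\le pD$, or the right side is at most $D$. In both cases \eqref{eq:slow} holds.

\emph{Step 4: the marginal error.} For $k<k_0$, the plan $\hat X_k$ puts mass at least $1-p^{-10}$ on the front rows, so its error exceeds $1/2$. Now let $k_0\le k\le n/2$. By \eqref{eq:unseen} and \eqref{eq:slow}, for $n/2<i\le n$ the coordinate $(\zeta_k)_i$ lies in $[C_k/p-z_i-1,\ C_k/p-z_i]$. By \eqref{eq:z}, these coordinates are pairwise at least $\ell/4$ apart. Hence
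\[
\|\zeta_k\|_2^2=\Omega(\ell^2n^3)=\Omega(pD^2).
\]
On the other hand, \eqref{eq:energy} implies $\|\zeta_k\|_2^2\le2\la\lambda^*,\zeta_k\ra\le2D\|\zeta_k\|_1$. Using \eqref{eq:cert} and \eqref{eq:slow}, we conclude that
\[
\|A\hat X_k-b\|_1=\frac{\|\zeta_k\|_1}{C_k}=\Omega\Big(\frac D{D+k\ell}\Big).\qedhere
\]
\end{proof}

Theorem~\ref{Th:low} concerns the plan that the method produces, and hence its stopping time. The instances themselves are easy: one Sinkhorn step solves them.

The same construction without the ladder shows that Theorem~\ref{Th:free} needs the line search. With the fixed estimate $M_k=2$, \eqref{eq:id} gives $s_k\le2C_k/p\le k^2/p$. By \eqref{eq:front}, the back rows have total mass at most $e^{-D/4}$ as long as $k\le\sqrt{pD}/2$. Until then the marginal error is at least $1-2e^{-D/4}$.

\section{Complexity Analysis for Inequality Constraints}\label{S:in}
In form (I) we have $\zeta_k\le0$. A coordinate of $\eta_k$ can therefore rise only by the fraction $\tau_k$ of its distance from zero. A row sent to a great depth slows down before it regains mass. The next lemma makes this precise. Recall that now $\beta=1\le\rho$ and $T_*=8D/\delta$.

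\begin{Lm}\label{Lm:brake}
In form (I), let $t\in[0,1]$ and $y\le(1-t)\eta_k$. Then the values of $Z$ and of $\rho Z$ at $y$ are at most $e^{6Dt}$ times their values at $\eta_k$. Moreover, $Z(0)\le e^{6D}Z(\eta_k)$.
\end{Lm}
\begin{proof}
Write $\eta_k=(u,v)$, $Z=Z(\eta_k)$ and $\rho=\rho(\eta_k)$. By Lemma~\ref{Lm:basic},
\[
\max_{i,j}(u_i+v_j)\ge\la b,\eta_k\ra\ge-\sqrt2\|\eta_k\|_b\ge-4D .
\]
Thus $\ln Z\ge-4D-\|c\|_\infty$, and \eqref{eq:D} gives
\begin{equation}\label{eq:Z}
\frac{p^2}Z\le\frac p{Zb_{\min}}\le e^{6D}.
\end{equation}
Since $Z(0)\le p^2$, this proves the last claim.

Let $Y_{ij}=e^{u_i+v_j-c_{ij}}$. As $c\ge0$, the corresponding entry at $y$ is at most $Y_{ij}^{1-t}$. H\"older's inequality over all entries gives $Z(y)\le p^{2t}Z^{1-t}$. Applied to one row or column, it gives
\[
\frac{Z(y)r_i(y)}{b_i}\le\frac{p^t(Z\rho b_i)^{1-t}}{b_i}=Z\rho\Big(\frac p{Z\rho b_i}\Big)^t .
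\]
Now use \eqref{eq:Z} and $\rho\ge1$.
\end{proof}

\begin{Th}\label{Th:ineq}
In form (I), for all positive marginals and every $k$,
\[
k\le230D+81D\ln\max\{1,C_k/D\}+90\sqrt{C_k}.
\]
Consequently,
\[
N(\delta)=O\Big(\sqrt{D/\delta}+D\ln\frac2\delta\Big).
\]
\end{Th}
\begin{proof}
We claim that every iteration $j$ satisfies
\begin{equation}\label{eq:key3}
\frac19\le\Delta_j+9D\tau_j+\frac5{\sqrt{M_j}}.
\end{equation}
Since $\zeta_{j-1}\le0$, the points of Lemma~\ref{Lm:key} satisfy $y_s\le(1-s\tau_j)\eta_{j-1}$. By Lemma~\ref{Lm:brake}, \eqref{eq:key} holds with $\sigma=6D\tau_j$. This proves \eqref{eq:key3} when $M_j\ge1$.

If $M_j<1$, then $P_j=1/\rho(\eta_j)$. Apply Lemma~\ref{Lm:brake} to $\eta_j\le(1-\tau_j)\eta_{j-1}$. It shows that $\pi=6D\tau_j+\ln(Z(\eta_{j-1})/Z(\eta_j))$ is nonnegative and that $P_j\ge e^{-\pi}P_{j-1}$. Hence
\[
\Delta_j+9D\tau_j=\ln(P_j/P_{j-1})+\tfrac32\pi\ge0,
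\]
and \eqref{eq:key3} holds again.

Sum over $j\le k$, using \eqref{eq:key2} when $C_j\le D$ and \eqref{eq:key3} otherwise. By Lemma~\ref{Lm:brake} and $P_k/P_0\le1/b_{\min}$, the $\Delta_j$ sum to at most $10D$. The terms $\frac{13}2\alpha_j$ contribute at most $\frac{13}2D$. Since $\tau_j\le\min\{1,\ln(C_j/C_{j-1})\}$, the $\tau_j$ with $C_j>D$ sum to at most $1+\ln\max\{1,C_k/D\}$. Finally, $\sum_{j\le k}M_j^{-1/2}\le2\sqrt{C_k}$ by \eqref{eq:id}. Altogether,
\[
\frac k9\le\frac{51}2D+9D\ln\max\{1,C_k/D\}+10\sqrt{C_k}.
\]
The bound on $N(\delta)$ follows by taking the last $k$ with $C_k<T_*$.
\end{proof}

\section{Application to Unregularized Optimal Transport}\label{S:ot}
Let $c_{ij}\in[0,1]$ and $\e\in(0,1)$, and allow zeros in $b$. We use the reduction of \cite{AWR,DGK}. It relies on the following rounding result \cite[Lemma 7]{AWR}: from $X\in Q$ one can compute, in $O(p^2)$ operations, a matrix $X'\in Q$ with $AX'=b$ and $\|X'-X\|_1\le2\|AX-b\|_1$.

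Run PDASTM with
\[
\gamma=\frac\e{4\ln p},\qquad\delta=\frac\e8,\qquad\tilde b=\Big(1-\frac\e{64}\Big)b+\frac\e{64p}\mathbf 1
\]
in place of $b$, and with initial guess $1$ in the original units. In the units of Section~\ref{S:prel} this is $L_0=\gamma$. Round the output to the marginals $b$.

\begin{Cor}\label{Cor:ot}
The resulting plan is feasible, and its cost is within $\e$ of the optimal transport cost. The number of iterations is as follows.
\begin{enumerate}
\item[(a)] In form (E) it is
\[
\tO\left(\min\Big\{\frac\kappa{\e^2},\ \frac{\sqrt\kappa}\e+\frac{p^{1/3}}{\e^{2/3}}\Big\}\right),
\]
and in particular $\tO\big((\kappa p)^{1/4}/\e\big)$.
\item[(b)] There is an absolute $\e_0>0$ such that, for even $p$ and $1/p\le\e\le\e_0$, form (E) takes $\Omega(\min\{\e^{-2},p^{1/3}\e^{-2/3}\})$ iterations on some instance with uniform marginals.
\item[(c)] In form (I) it is $O(\e^{-1}\ln p\,\ln(2/\e))$ for all marginals.
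\end{enumerate}
A run of $k$ iterations uses $O(p^2(k+\ln(p/\e)))$ operations, counting $\exp$ and $\ln$ as single operations.
\end{Cor}
\begin{proof}
Write $\mathrm{OT}(b)$ for the optimal transport cost. By \eqref{eq:cert}, $f(\hat X_k)\le f^*$. Entropy on $Q$ lies in $[0,2\ln p]$, so $\la c,\hat X_k\ra\le\mathrm{OT}(\tilde b)+\e/2$. Since $\|\tilde b-b\|_1\le\e/16$, the rounding result gives $\mathrm{OT}(\tilde b)\le\mathrm{OT}(b)+\e/8$. Rounding the output adds at most $2(\e/8+\e/16)$. The total excess is at most $\e$.

The passage to $\tilde b$ does not increase $\kappa$, and we can take $D=O(\e^{-1}\ln p)$. Theorems~\ref{Th:free} and~\ref{Th:acc} give the first bound in (a). The second follows from $\min\{x,y+z\}\le y+x^{1/4}z^{3/4}$ and $\kappa\le p$. Theorem~\ref{Th:ineq} gives (c).

For (b), uniform marginals satisfy $\tilde b=b$. Apply Theorem~\ref{Th:low} with $\e^{-1}\ln p$ in the role of $D$. Its hypotheses hold for small $\e_0$, since $L_0=\gamma=1/(4D)$ and $p\ge1/\e_0$. In the original units its costs are at most $\gamma D/2=1/8$. The method cannot stop while the marginal error exceeds $\e/8$, which proves (b).

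Finally, $k$ iterations contain $2k+\log_2(M_k/M_0)$ trials, each of cost $O(p^2)$, and Lemma~\ref{Lm:step}(a) bounds $M_k$.
\end{proof}

For bounded $\kappa$ and $1/p\le\e\le\e_0$, parts (a) and (b) agree up to logarithms. Part (a) gives the operation count $\tO(\min\{p^{9/4}/\e,p^2/\e^2\})$ announced in \cite{DGK}, for these marginals and every $\e$. At $\e=p^{-1/4}$, part (b) gives $\Omega(p^{1/4}/\e)$ iterations, so the exponent $9/4$ cannot be lowered for form (E).

\section*{Conclusion}
The line search of PDASTM changes its worst-case complexity on transport problems. With equality constraints and bounded $\kappa$, the method obeys Sinkhorn's bound up to a constant. Its acceleration, however, can be delayed by about $p^{1/3}D^{2/3}$ iterations. With normalized inequality constraints the delay is only $\tO(D)$, for all marginals. When the marginals are uniform, normalization merely rescales the initial guess, so the entire gain comes from replacing $AX=b$ by $AX\le b$.

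We have not optimized constants or logarithms, and we report no experiments. For $\e<1/p$ and bounded $\kappa$, both forms need $\tO(1/\e)$ iterations, and we prove no matching lower bound in that range.

\end{document}
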